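# Planning in MDPs with RKHS embeddings at the rate of scalar regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new guarantee for policies learnt from reproducing kernel Hilbert space (RKHS) embeddings of the dynamics of a Markov decision process (MDP). The bound of Grünewälder et al. (2012) multiplies the error of the whole embedding by the RKHS norm of an approximation to the optimal value function. This norm diverges when the value function is not smooth enough. With the same i.i.d. data, and only the first of their two regularity conditions, we replace the product by the error of regressing a single bounded function.

Let $H$ be the horizon and $d$ the effective dimension. For every integer $k\ge1$, about $(5H)^{2k}d^{1+1/k}$ samples bring the policy loss within a factor $O((5H)^k)$ of the approximation error plus this regression error. For $k=1$ the bound is optimal in horizon and sample size, up to logarithms. A constant $k$ gives the optimal rate for Sobolev kernels of any order. We also prove that exponential growth in $k$ is unavoidable whenever the discount factor exceeds $1/2$. The guarantee is statistical, and the algorithm that attains it is not computationally efficient.

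## 1. Introduction

### 1.1. Preliminaries

We consider an MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, and a known reward $r:\mathcal Z\to[0,1]$, where $\mathcal Z:=\mathcal X\times\mathcal A$. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. Functions are measurable, and policies are stationary and deterministic. The *loss* of a policy $\pi$ is $\|V^\pi-V^*\|_\infty$, where $V^\pi$ is its value function and $V^*$ is the optimal one.

For bounded $f$ on $\mathcal X$ and $q$ on $\mathcal Z$, write
$$Pf(z):=\mathbb E_{X\sim P(\cdot|z)}[f(X)],\qquad V_q(x):=\max_{a}\{r(x,a)+\gamma q(x,a)\},$$
and let $\pi_q$ be a policy attaining the maximum. The Bellman operator is $Bf:=V_{Pf}$, and $B^\pi$ is its analogue for a fixed policy. We need a standard fact.

**Lemma 1.1.** *(cf. Williams & Baird, 1993) For all bounded $f$ and $q$,*
$$\|f-V^*\|_\infty\le H\|f-Bf\|_\infty,\qquad \|V^{\pi_q}-V^*\|_\infty\le2H\big(\|f-V_q\|_\infty+\|q-Pf\|_\infty\big).$$

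*Proof.* The operators $B$ and $B^{\pi_q}$ are $\gamma$-contractions with fixed points $V^*$ and $V^{\pi_q}$. Both $Bf$ and $B^{\pi_q}f$ lie within $\|q-Pf\|_\infty$ of $V_q$. □

The transition law $P$ is unknown. We observe $m$ i.i.d. pairs $(z_i,x_i')$, with $z_i\sim\widetilde P$ and $x_i'\sim P(\cdot|z_i)$. Let $K$ and $L$ be kernels on $\mathcal Z$ and $\mathcal X$, bounded by one, with separable RKHSs $\mathcal H_K$ and $\mathcal H_L$. The embedding $\mu_z\in\mathcal H_L$ is defined by $\langle\mu_z,f\rangle_L=Pf(z)$.

Grünewälder et al. (2012, Thm. 3.2) run $\kappa$ steps of value iteration with an estimate $\widehat\mu$. They bound the loss, for every $\widetilde V\in\mathcal H_L$, by
$$2\gamma H^2\Big(\gamma^\kappa\|\widehat V_1-\widehat V_0\|_\infty+2\|V^*-\widetilde V\|_\infty+\sup_z\|\mu_z-\widehat\mu_z\|_L\,\|\widetilde V\|_L\Big),\tag{1}$$
and deduce consistency for finite $\mathcal X$.

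We assume that the learner knows a nonempty set $\mathcal F$ and a number $R>0$ such that
$$\|f\|_\infty\le2H\quad\text{and}\quad\|Pf\|_K\le R\qquad\text{for all }f\in\mathcal F.\tag{2}$$
The approximation error $\eta:=\inf_{f\in\mathcal F}\|V^*-f\|_\infty$ need not be known.

The first regularity condition of Grünewälder et al. is that $P$ maps $\mathcal H_L$ into $\mathcal H_K$. This map is then bounded, by the closed graph theorem. So for any $\Lambda>0$, condition (2) holds with
$$\mathcal F=\{f:\|f\|_L\le\Lambda,\ \|f\|_\infty\le2H\},\qquad R\ge\Lambda\|P\|_{\mathcal H_L\to\mathcal H_K}.\tag{3}$$
We do not use their second, Hilbert–Schmidt, condition. We also do not assume that $B$ preserves $\mathcal F$.

### 1.2. Overview of the approach

Ridge regression estimates $Pf$, for one fixed $f\in\mathcal F$, with noise of order $H\sqrt{d/m}$. Here $d$ is the effective dimension, defined in Sec. 2. Two natural ways of planning with such estimates lose this rate.

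The first is to iterate on fresh data. Each iterate must then be projected back to $\mathcal F$. A sup-norm projection can double the error, so the iteration is only guaranteed to be stable for $\gamma<1/2$. The second is to control the noise uniformly over $\mathcal F$, which replaces $H$ in the noise level by $\Lambda$ or by $H\sqrt d$.

We instead allow the estimates to be wrong for many candidates $f$, and count the ways in which they can be wrong. Suppose a list has $e^E$ candidates and we use about $\rho d$ samples. Then the error functions fall into only about $e^{E/\rho}$ clusters (Lemma 2.2).

Now take two candidates that fit the estimated Bellman equation and whose errors lie in the same cluster. They are approximate fixed points of the same contraction, so they are close to each other. Removing near-duplicates therefore divides the logarithm of the list size by $\rho$, although the clusters are never observed. The initial list has $E\approx d$, so $k$ rounds with $\rho\approx d^{1/k}$ leave a single candidate.

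### 1.3. Advantages of the approach

First, the RKHS norm no longer multiplies the noise. Fix $\gamma$ and $k$, and suppose the approximation error and the regression bias are at most $\epsilon$. Up to logarithms, the sample sizes for loss $O(\epsilon)$ compare as follows.

| Argument | Samples |
|---|---|
| Error of the whole embedding, as in (1) | $\Lambda^2d/\epsilon^2$ |
| Uniform deviations over the candidates | $d^2/\epsilon^2$ |
| Thm. 3.3 | $d/\epsilon^2+d^{1+1/k}$ |
| Lower bound (Sec. 4.2) | $d/\epsilon^2$ |

Second, with $k=1$ the factor $H^2$ in (1) becomes $O(H)$, which is optimal. If the RKHS norm is retained, a modified value iteration attains the optimal constant $2\gamma H$ at every sample size (Prop. 3.1).

Third, the regression weights need no normalisation, and we obtain consistency and rates on continuous state spaces (Corollary 3.4).

Finally, the price of a small sample is identified. For fixed $\gamma>1/2$ and $m$ slightly above $d^{1+1/k}$, the best possible multiplier of $\eta$ is $e^{\Theta(k)}$ (Thms. 3.3 and 4.1).

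### 1.4. Relation to existing methods

Lever et al. (2016) compress the embedding model. Ávila Pires & Szepesvári (2016) sharpen (1) for factored linear models. Their bounds involve the model error at particular value functions, but they require a non-expansion or Lyapunov condition that ridge weights need not satisfy. Novelli et al. (2024) combine Hilbert–Schmidt embeddings with policy mirror descent. Chowdhury & Oliveira (2023) bound regret when the optimistic value functions stay in an RKHS ball.

Yeh et al. (2023) attain the scalar regression rate with a simulator, and Hu & Simchi-Levi (2026) determine the minimax regret for Sobolev kernels. In both works $Pf\in\mathcal H_K$ for *every* bounded $f$. That assumption removes the projection problem above, but it excludes, for example, nontrivial deterministic dynamics on a continuum.

Bellman residual minimisation does not require closure of the candidate class (Antos et al., 2008; Chen & Jiang, 2019). It is known to have linear horizon factors (Petrik & Zilberstein, 2011; Xie & Jiang, 2020). Its uniform deviation analysis, transferred to (2), gives the second row of the table.

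Several of our tools are borrowed.

- Prop. 3.1 uses robust dynamic programming (Iyengar, 2005) over embedding balls (Romao et al., 2023), in the dual form of Zhu et al. (2021).
- Recentring the regression at a reference function follows Sidford et al. (2018).
- Lemma 2.2 adapts the perceptron argument for covering numbers (Zhang, 2002), a relative of the dual Sudakov inequality.

To our knowledge, the use of the contraction to shrink a list of candidates is new, as is the lower bound in Thm. 4.1.

## 2. RKHS embeddings and their errors

Let $\phi(z):=K(z,\cdot)$ and $C:=\mathbb E_{\widetilde P}[\phi\otimes\phi]$. Fix $\lambda\in(0,1]$, and let $d\in[1,1/\lambda]$ be a known number with
$$\sup_z\langle\phi(z),(C+\lambda)^{-1}\phi(z)\rangle_K\le d.\tag{4}$$
The left side is the usual sup-norm effective dimension (Rudi et al., 2015). It equals the supremum of $\|q\|_\infty^2$ subject to $\mathbb E_{\widetilde P}[q^2]+\lambda\|q\|_K^2\le1$.

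Put $\tau:=\sqrt{\lambda d}$. We suppose that $\mathcal Z$ has a finite net of $N$ points such that every $z$ has a net point $[z]$ with $\|\phi(z)-\phi([z])\|_K\le\tau$. For Hölder continuous kernels on bounded Euclidean sets, $\log N=O(\log(2/\lambda))$. The notation $\widetilde O$ hides logarithms, including $\log N$.

The sample is split into batches of size $n$. On a batch with empirical covariance $\widehat C$, we use the unnormalised embedding
$$\widehat Pf(z):=\sum_{i=1}^n\alpha_i(z)f(x_i'),\qquad\alpha_i(z):=\tfrac1n\langle\phi(z_i),(\widehat C+\lambda)^{-1}\phi([z])\rangle_K.$$
For $\delta\in(0,1)$, define
$$\ell:=\log(8Nm/\delta),\qquad\zeta:=3\tau R+4H\sqrt{d\ell/n}.\tag{5}$$
We call a batch *regular* if, for all $z\in\mathcal Z$ and $q\in\mathcal H_K$,
$$\|\alpha(z)\|_2^2\le2d/n,\qquad\Big|\sum_i\alpha_i(z)q(z_i)-q(z)\Big|\le3\tau\|q\|_K.\tag{6}$$
The following routine lemma identifies $\zeta$ as the error of regressing one function.

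**Lemma 2.1.** *If $n\ge20d\ell$, a batch is regular with probability at least $1-e^{-\ell}$. Given the inputs $z_i$ of a regular batch, each fixed $f\in\mathcal F$ satisfies $\|\widehat Pf-Pf\|_\infty\le\zeta$ with probability at least $1-2Ne^{-\ell}$.*

*Proof.* We use the Bernstein inequality of Tropp (2015, Thm. 7.7.1), which extends to separable Hilbert spaces (Minsker, 2017). Suppose that independent, centred, self-adjoint $X_i$ satisfy $\|X_i\|\le b$ and $\sum\mathbb EX_i^2\preceq W$. Put $v=\|W\|$. Then for $t\ge\sqrt v+b/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)>t\Big)\le\frac{4\operatorname{tr}W}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

Let $\psi_i=(C+\lambda)^{-1/2}\phi(z_i)$ and $A=\mathbb E[\psi_i\otimes\psi_i]$, so that $A\preceq I$ and $\operatorname{tr}A\le d$. Take $X_i=(A-\psi_i\otimes\psi_i)/n$. Take $W=(d/n)A'$, where $A'$ is $A$ with its top eigenvalue raised to one. With $b=v=d/n$ and $t=1/2$, we obtain $\widehat C+\lambda\succeq\frac12(C+\lambda)$, except with probability $8de^{-3n/(28d)}\le e^{-\ell}$.

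On this event, put $y=(\widehat C+\lambda)^{-1}\phi([z])$. Then
$$n\|\alpha(z)\|_2^2+\lambda\|y\|_K^2=\langle\phi([z]),y\rangle_K\le2d.$$
Also $\phi([z])-\sum_i\alpha_i(z)\phi(z_i)=\lambda y$, whose norm is at most $\sqrt2\tau$. Adding the net error $\tau$ gives (6). The last claim follows from (6) and Hoeffding's inequality at the $N$ net points. □

The next lemma is the main statistical tool. It makes no claim that the errors are small.

**Lemma 2.2.** *Condition on the inputs of a regular batch. Let $\rho\ge1$, $E\ge0$, $\Delta>0$ and $s\ge\Delta\sqrt{12\rho d\ell/n}$. Let $\mathcal G$ be a fixed set of at most $(2N+1)^E$ functions $g$ with $\|g\|_\infty\le\Delta$ and $\|Pg\|_K\le2R$. Then there is a set $\mathcal C\ni0$ of at most $(2N+1)^{\lfloor E/\rho\rfloor}$ bounded functions on $\mathcal Z$ such that, with probability at least $1-e^{-\ell}$,*
$$\max_{g\in\mathcal G}\ \min_{c\in\mathcal C}\ \|\widehat Pg-Pg-c\|_\infty\le s+6\tau R.$$

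*Proof.* Put $\omega^2=2d/n$ and $T=\lfloor E/\rho\rfloor+1$. Call the vectors $\pm(s/\omega^2)\alpha(z)$ *steps*. There are at most $2N$ of them. Let $\mathcal C$ consist of the functions $z\mapsto\langle\alpha(z),v\rangle$, where $v$ is a sum of at most $T-1$ steps.

Fix $g$, and let $y_i=g(x_i')-Pg(z_i)$. Start from $v=0$. As long as $\pm\langle\alpha(z),y-v\rangle>s$ for some $z$ and some sign, add the corresponding step to $v$. Each step increases
$$\Psi(v):=2\langle v,y\rangle-\|v\|_2^2$$
by at least $2s^2/\omega^2-s^2/\omega^2=s^2/\omega^2$.

For every deterministic $v$, Hoeffding's lemma gives $\mathbb E\,e^{\Psi(v)/(2\Delta^2)}\le1$. There are at most $(2N)^T$ sums of $T$ steps. By Markov's inequality, the procedure therefore makes $T$ steps with probability at most
$$(2N)^T\exp\Big(-\frac{Ts^2}{2\Delta^2\omega^2}\Big)\le e^{\ell T-3\rho\ell T}\le e^{-2\rho\ell T}.$$

Since $|\mathcal G|\le e^{\ell E}\le e^{\rho\ell T}$, with probability at least $1-e^{-\ell}$ it stops earlier for every $g$. At that point $\langle\alpha(\cdot),y\rangle$ is within $s$ of a member of $\mathcal C$. By (6), it is also within $6\tau R$ of $\widehat Pg-Pg$. □

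When $E<\rho$, and in particular for a single function, the lemma gives $\mathcal C=\{0\}$. We finally reduce $\mathcal F$ to a finite list whose size does not depend on $L$.

**Lemma 2.3.** *Without using the data, one can choose $\mathcal F_0\subseteq\mathcal F$ with $|\mathcal F_0|\le(3/\tau)^{2d}$ such that some $f^\circ\in\mathcal F_0$ satisfies $\|f^\circ-V^*\|_\infty\le3\eta+3\zeta$.*

*Proof.* By (4), $\operatorname{tr}C(C+\lambda)^{-1}\le d$. Hence at most $2d$ eigenvalues of $C$ are at least $\lambda$. Again by (4), each $\phi(z)$ is within $\sqrt2\tau$ of the span of the corresponding eigenvectors.

Cover the ball of radius $R$ in this span at scale $\tau R$. This shows that the ball of radius $R$ in $\mathcal H_K$ has a sup-norm cover of radius $\xi:=3\tau R$ and size at most $(3/\tau)^{2d}$. For each $q$ in a smallest such cover, put into $\mathcal F_0$ a function $f_q\in\mathcal F$ that minimises $\|f_q-V_q\|_\infty$ up to $\xi$.

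Let $f\in\mathcal F$ and $e=\|f-V^*\|_\infty$, and take $q$ within $\xi$ of $Pf$. Then $\|V_q-V^*\|_\infty\le e+\xi$ and $\|f_q-V_q\|_\infty\le2e+2\xi$. So $\|f_q-V^*\|_\infty\le3e+3\xi$. Now take the infimum over $f$, using that $\mathcal F_0$ is finite and $\xi\le\zeta$. □

## 3. Application to MDPs

We first record how far (1) can be improved while keeping its form. Suppose a bound $\epsilon\ge\sup_z\|\mu_z-\widehat\mu_z\|_L$ is known. Starting from $U_0=0$, define
$$q_\kappa(z):=\sup_{f\in\mathcal H_L}\Big\{\langle\widehat\mu_z,f\rangle_L-\epsilon\|f\|_L+\inf_x(U_\kappa-f)(x)\Big\},\qquad U_{\kappa+1}:=V_{q_\kappa}.$$

**Proposition 3.1.** *For every $\widetilde V\in\mathcal H_L$, the loss of $\pi_{q_\kappa}$ is at most*
$$\gamma^\kappa H+2\gamma H\big(\|V^*-\widetilde V\|_\infty+\epsilon\|\widetilde V\|_L\big).$$

*Proof.* The update is monotone, and the choice $f=0$ gives $U_1\ge0$. So the iterates increase. Every term in the supremum is at most $PU_\kappa(z)$. With $\pi=\pi_{q_\kappa}$, this gives $U_\kappa\le U_{\kappa+1}\le B^\pi U_\kappa$, and therefore $U_\kappa\le V^\pi\le V^*$.

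Let $D_\kappa=\|V^*-U_\kappa\|_\infty$ and $e=\|V^*-\widetilde V\|_\infty+\epsilon\|\widetilde V\|_L$. The choice $f=\widetilde V$ gives $q_\kappa\ge PV^*-2e-D_\kappa$. Hence $D_{\kappa+1}\le\gamma(D_\kappa+2e)$, and $D_0\le H$. □

**Removing the norm:** The following two algorithms implement the plan of Sec. 1.2. Fix an integer $k\ge1$, and put
$$G:=(5H)^k,\qquad J:=\lceil\log_2m\rceil,\qquad n:=\Big\lfloor\frac m{(k+1)J}\Big\rfloor,\qquad\rho:=\big(3d\log(3/\tau)\big)^{1/k}.$$

---
**Algorithm 1 Sieve**

**input** A finite list $\mathcal L$, an estimate $q_f$ of $Pf$ for each $f\in\mathcal L$, a tolerance $u$

1. Visit the members of $\mathcal L$ in increasing order of the score $\widehat e(f):=\|f-V_{q_f}\|_\infty$.
2. Keep $f$ unless a function $f'$ already kept satisfies $\|f-f'\|_\infty\le2H(\widehat e(f)+u)$.

**return** The kept functions, in the order visited

---
**Algorithm 2 Policy Optimisation**

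**input** $(k+1)J$ batches of size $n$, the list $\mathcal F_0$, any $h_0\in\mathcal F_0$

**for** $j=0,\dots,J-1$ **do**

1. Set $\Delta_j=2^{2-j}H$, $s_j=\Delta_j/(2G)$ and $u_j=s_j+3\zeta$.
2. Compute $q_j=\widehat Ph_j$ on a new batch.
3. Set $\mathcal L_0=\{f\in\mathcal F_0:\|f-h_j\|_\infty\le\Delta_j\}$.
4. For $i=1,\dots,k$, compute $q_f=q_j+\widehat P(f-h_j)$ for all $f\in\mathcal L_{i-1}$ on one new batch. Let $\mathcal L_i$ be the output of Alg. 1 on $\mathcal L_{i-1}$ with tolerance $u_j$.
5. Let $h_{j+1}$ be the first member of $\mathcal L_k$.

**return** $\widehat\pi=\pi_{q_j}$, for the $j<J$ that minimises $\|h_j-V_{q_j}\|_\infty$

---

The sieve has two deterministic properties.

**Proposition 3.2.** *In Alg. 1:*

*(a) If every $q_f-Pf$ is within $u$ of a member of a set $\mathcal C$, then at most $|\mathcal C|$ functions are kept.*

*(b) If $f\in\mathcal L$ satisfies $\|q_f-Pf\|_\infty\le u$, then $\widehat e(f)\le2\|f-V^*\|_\infty+u$, and some kept $f'$ satisfies*
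$$\|f'-V^*\|_\infty+u\le5H\big(\|f-V^*\|_\infty+u\big).$$

*Proof.* (a) Suppose $f'$ is kept before $f$ is visited, and both have errors within $u$ of the same $c\in\mathcal C$. The map $B_cg:=V_{Pg+c}$ is a $\gamma$-contraction. We have $\|f-B_cf\|_\infty\le\widehat e(f)+u$, and likewise for $f'$. Since $\widehat e(f')\le\widehat e(f)$,
$$\|f-f'\|_\infty\le2(\widehat e(f)+u)+\gamma\|f-f'\|_\infty.$$
So $f$ is discarded.

(b) The bound on the score follows from $\|f-Bf\|_\infty\le2\|f-V^*\|_\infty$. Some kept function, possibly $f$ itself, lies within $2H(\widehat e(f)+u)\le4H(\|f-V^*\|_\infty+u)$ of $f$. Finally, $1+4H\le5H$. □

**Performance guarantee:** We can now state the main result.

**Theorem 3.3.** *Assume (2), and let $k\ge1$ satisfy*
$$n\ge48\,(5H)^{2k}\,d\,\ell\,\big(3d\log(3/\tau)\big)^{1/k}.\tag{7}$$
*Then, with probability at least $1-\delta$, the output of Alg. 2 satisfies*
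$$\|V^{\widehat\pi}-V^*\|_\infty\le6\,(5H)^k\Big(\underbrace{\eta}_{(i)}+\underbrace{6R\sqrt{\lambda d}}_{(ii)}+\underbrace{8H\sqrt{d\ell/n}}_{(iii)}\Big).\tag{8}$$

*Proof.* **The good event.** Each batch is independent of the functions to which it is applied, since these depend only on earlier batches. By (7), we have $n\ge20d\ell$ and $s_j\ge\Delta_j\sqrt{12\rho d\ell/n}$. Put $E=2d\log(3/\tau)$. Then $|\mathcal F_0|\le(2N+1)^E$ and $E<\rho^k$.

We require every batch to be regular, and $\|q_j-Ph_j\|_\infty\le\zeta$ for every $j$. Consider round $i$ of phase $j$, and suppose inductively that
$$|\mathcal L_{i-1}|\le(2N+1)^{E/\rho^{i-1}}.$$
Let $f_i$ be a member of $\mathcal L_{i-1}$ closest to $V^*$. We require the conclusion of Lemma 2.2, with $\Delta=\Delta_j$ and $s=s_j$, for two sets: $\{f-h_j:f\in\mathcal L_{i-1}\}$ and the singleton $\{f_i-h_j\}$. Since $\zeta+s_j+6\tau R\le u_j$, this has two consequences:

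- Every $q_f-Pf$ is within $u_j$ of a member of a set $\mathcal C\ni0$ of size at most $(2N+1)^{\lfloor E/\rho^i\rfloor}$.
- We have $\|q_{f_i}-Pf_i\|_\infty\le u_j$.

The first consequence and Prop. 3.2(a) continue the induction.

Given that no requirement has failed earlier, each batch causes a failure with probability at most $3Ne^{-\ell}$. There are at most $m$ batches. So all requirements hold with probability at least $1-\delta$, and we assume this from now on.

**One phase.** Let $t=3\eta+6\zeta$, and take $f^\circ$ from Lemma 2.3. Suppose that
$$\|f^\circ-h_j\|_\infty\le\Delta_j.\tag{9}$$
Then $f^\circ\in\mathcal L_0$, so $\|f_1-V^*\|_\infty+u_j\le t+s_j$. Applying Prop. 3.2(b) in the first $k-1$ rounds gives
$$\|f_k-V^*\|_\infty+u_j\le(5H)^{k-1}(t+s_j).$$

In round $k$ we have $\mathcal C=\{0\}$, so every estimate is accurate to within $u_j$. The function $h_{j+1}$ has the smallest score in that round. Therefore
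$$\|h_{j+1}-Bh_{j+1}\|_\infty\le\widehat e(f_k)+u_j\le2(5H)^{k-1}(t+s_j).\tag{10}$$

**All phases.** Condition (9) holds for $j=0$, because $\Delta_0=4H$. Suppose it holds for $j$, and that $s_j>t$. Then Lemma 1.1 and (10) give
$$\|h_{j+1}-f^\circ\|_\infty\le4H(5H)^{k-1}s_j+s_j\le Gs_j=\Delta_{j+1}.$$
Hence (9) holds at the first $j$ with $s_j\le t$. This $j$ is at most $J-2$, since $s_{J-2}\le2/m\le\zeta$.

For this $j$, (10) gives $\|h_{j+1}-V_{q_{j+1}}\|_\infty\le4(5H)^{k-1}t+\zeta$. The index selected by Alg. 2 does at least as well. By Lemma 1.1, the loss is at most
$$2H\big(4(5H)^{k-1}t+2\zeta\big)\le2Gt=6G(\eta+2\zeta),$$
which is (8). □

We compare the three terms of (8) with (1). Term (i) is the same approximation error. Term (ii) is the bias of ridge regression. It is the only place where $\Lambda$ appears, and it is reduced by lowering $\lambda$. Term (iii) is the noise in regressing one function bounded by $2H$, whereas the corresponding part of (1) has order $\Lambda\sqrt{d/m}$.

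For example, suppose $K$ has finite rank and $C$ is nonsingular. Then $d$ stays bounded as $\lambda\to0$, so the required sample size depends on $\Lambda$ only through logarithms. The horizon factor in (8) improves on that of (1) for $k=1$, has the same order for $k=2$, and is larger for $k\ge3$.

We next specialise to continuous state spaces.

**Corollary 3.4.** *Fix $\gamma$, and suppose that $P$ maps $\mathcal H_L$ into $\mathcal H_K$, with a known bound on its norm. The parameters of Alg. 2 can be chosen so that the following hold.*

*(a) Let $\mathcal X$ be compact metric, $K$ continuous, and $\widetilde P$ of full support. If $V^*$ lies in the sup-norm closure of $\mathcal H_L$, the loss tends to zero in probability.*

*(b) Suppose (4) holds with $d\asymp\lambda^{-p}$ for some $p\in(0,1)$, and $\log N=O(\log(2/\lambda))$. Suppose the class (3) has $\eta=O(\Lambda^{-\beta})$ for some $\beta>0$. Then, with probability at least $1-\delta$, the loss is*
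$$\widetilde O\Big(m^{-\frac{1-p}2\cdot\frac\beta{\beta+p}}\Big).$$
*If $V^*\in\mathcal H_L$, it is $\widetilde O(m^{-(1-p)/2})$.*

*Proof.* (a) The operator $C$ is injective. So $\lambda\langle\phi(z),(C+\lambda)^{-1}\phi(z)\rangle_K$ decreases to zero with $\lambda$, uniformly in $z$ by Dini's theorem. For each $\Lambda$ we can therefore make $\tau R\le1/\Lambda$. Take $k=1$ and $\delta=1/m$, and let $\Lambda$ grow slowly enough with $m$.

(b) With $\lambda=1/(\Lambda^2m)$, we have $\zeta=\widetilde O(\Lambda^pm^{-(1-p)/2})$. Choose $\Lambda^{\beta+p}=m^{(1-p)/2}$, or a fixed $\Lambda\ge\|V^*\|_L$ in the second case. Then $m/d$ grows as a positive power of $m$, so a constant $k$ satisfies (7) for all large $m$. □

For comparison, inserting the embedding rate $m^{-(1-p)/2}$ into (1) gives $\beta/(\beta+1)$ in place of $\beta/(\beta+p)$.

As an illustration, take $\mathcal X=[0,1]^D$ and a sampling density bounded below. Let $L$, and $K$ for each action, be Sobolev kernels of order $\nu$. The Gagliardo–Nirenberg inequality gives $p=D/(2\nu)$. If $V^*$ has only order $\nu'\in(D/2,\nu)$, Fourier truncation gives $\beta=(\nu'-D/2)/(\nu-\nu')$. The rate then improves
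$$\text{from}\quad m^{-(\nu'-D/2)/(2\nu)}\quad\text{to}\quad m^{-(\nu'-D/2)/(2\nu')}.$$
The latter is the sup-norm regression rate for the true smoothness of $V^*$.

**Complexity analysis:** Alg. 2 scans a list of up to $(3/\tau)^{2d}$ functions and evaluates sup-norms over $\mathcal X$. Unlike the value iteration behind (1), it is not a polynomial-time method.

## 4. Examples

We give three examples, which test the constant in Prop. 3.1, the noise term in (8), and the growth in $k$. Each uses a family of MDPs that differ only in $P$. We call a loss *unavoidable* if every learner, possibly randomised, suffers at least that loss with probability at least $1/3$ on some member of the family.

### 4.1. Example 1

Let $K\equiv L\equiv1$ and $\eta\le1/2$. The state $\top$ is absorbing with reward $1$, and all data are drawn there. A second state $x$ has two actions, each with reward $1-2\eta$. One leads to $\top$ and the other stays at $x$, and the learner does not know which is which.

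The embedding is known exactly, and $V^*$ is within $\eta$ of the constant $H-\eta$. Staying at $x$ loses
$$(H-2\eta)-(1-2\eta)H=2\gamma H\eta.$$
The data do not distinguish the two actions, so this loss is unavoidable. The multiplier of the approximation error in Prop. 3.1 is therefore optimal, and so is the order of term (i) for $k=1$.

### 4.2. Example 2

This example attaches a two-state chain, of the kind used by Azar et al. (2013), to an arbitrary regression problem. Let $K_0\le1$ be a continuous kernel on a compact set $\mathcal U$. Let $\phi_0$ be its feature map and $C_0$ its covariance under a distribution $Q$. Put $\lambda=1/m$. Let $d_0$ be the corresponding left side of (4), attained at $u_*$, and assume $1\le d_0\le m/H^2$.

**Construction:** The states are $\mathcal U\cup\{x,\bot\}$. There are two actions, risky and safe, which differ only at $x$. Assign the vectors
$$u\mapsto(\phi_0(u),\tfrac12,\tfrac12),\qquad\bot\mapsto(0,0,1),$$
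$$(x,\text{risky})\mapsto(\phi_0(u_*),\gamma,1-\gamma),\qquad(x,\text{safe})\mapsto(0,1,0).$$
Let $K$ be half their inner product. A pair with vector $(\varphi,a,1-a)$ moves to $x$ with probability $a+\langle g,\varphi\rangle$, and to $\bot$ otherwise. The two hypotheses are
$$g=0\qquad\text{and}\qquad g=\frac{(C_0+\lambda)^{-1}\phi_0(u_*)}{4\sqrt{d_0m}}.$$
For the second, $m\mathbb E_Q[g^2]+\|g\|_{K_0}^2=1/16$ and $\xi:=g(u_*)=\frac14\sqrt{d_0/m}$. The probabilities are thus valid, and (2) holds for all functions bounded by $2H$, with $R=5H$.

Let $\widetilde P$ put mass $1/3$ on each of $Q$, $(x,\text{safe})$ and $\bot$. We may take $d=32d_0$ in (4), or $d=m$ if that is smaller. To see this, let $\mathbb E_{\widetilde P}[q^2]+\lambda\|q\|_K^2\le1$, where $q$ has coefficients $(g',a,b)$. Then $|a|,|b|\le\sqrt3$ and $\mathbb E_Q[g'^2]+\lambda\|g'\|_{K_0}^2\le13$. Hence $\|q\|_\infty\le\sqrt{13d_0}+\sqrt3$.

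**Loss:** Give the risky action at $x$ reward $1$, and all other states reward $0$. Always playing risky has value $1/(1-\gamma^2)$ under the first hypothesis and $1/(1-\gamma^2-\gamma\xi)$ under the second. These differ by at least $\gamma H^2\xi/4$. Choose the safe reward so that always playing safe earns their midpoint.

The Kullback–Leibler divergence between the two sample laws is at most $\frac43m\mathbb E_Q[g^2]\le1/12$. By Pinsker's inequality, their total variation distance is below $1/3$. So the loss
$$\frac{\gamma}{32}H^2\sqrt{d_0/m}$$
is unavoidable. This matches (8) up to logarithms and the factor $(5H)^{k-1}$. For Sobolev $K_0$ and uniform $Q$ we have $d_0\asymp m^p$, so the last rate in Corollary 3.4 is optimal.

### 4.3. Example 3

The last example shows that the RKHS norm cannot be deleted from (1) at no cost. For $\gamma>1/2$, no multiplier of $\eta$ that depends only on $\gamma$ works for all $k$.

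**Theorem 4.1.** *Fix $\gamma$, $\delta$, $k\ge2$ and a sufficiently small $\eta>0$. There is a sequence of families of finite two-action MDPs, with $m\to\infty$, in which:*

- *conditions (2) and (7) hold, with $\mathcal F$ of the form (3);*
- *the approximation error is at most $\eta$, and $\zeta\to0$;*
- *the loss $\frac12(2\gamma)^kH\eta$ is unavoidable.*

*Proof.* We build a tree in which the uncertainty about the value grows by a factor of almost $2\gamma$ at each level.

**A code.** Put $t=2k^2$. We need vectors $a_w\in\{\pm1\}^p$, indexed by a finite set $\Omega$, with two properties. For uniform $w$, the coordinates of $a_w$ are $t$-wise independent uniform signs. Also,
$$\chi(w,w'):=\langle a_w,a_{w'}\rangle/p\ge-1/(2k)\qquad\text{for all }w,w'.$$

The standard random linear code has both properties. Take $\Omega=\mathbb F_2^e$ with $4(p+1)^t\le|\Omega|\le8(p+1)^t$. Draw $g_1,\dots,g_p$ independently and uniformly from $\Omega$, and set $a_w=((-1)^{w\cdot g_i})_{i\le p}$. The first property fails only if some nonempty set of at most $t$ of the $g_i$ sums to zero, which has probability at most $1/4$. The second fails with probability at most $|\Omega|e^{-p/(8k^2)}$. A sufficiently large $p$, depending only on $k$, therefore works.

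**Hidden variables.** Let $M$ be a large multiple of $2kp$. Form a tree with leaves at height $1$ and root at height $k$. The children of each non-leaf node form $M$ *blocks*, each a copy of $\Omega$. The tree has $D=\Theta(M^{k-1})$ nodes.

Each block $b$ has an independent uniform index $w_b\in\Omega$. Put $c=1-1/k$. For a node $v=(b,w)$, define
$$y_v=\chi(w_b,w),\qquad\theta_v=(1+c)y_v-c\in[-1,1].$$
At the root, $\theta_v$ is an independent uniform sign. By a fixed rule, give the $M$ blocks directly below $v$ signs $\theta_b$ whose average is $\theta_v$. This is possible because $kp\,\theta_v$ is an integer.

**The MDP.** Put $A_j=((1+c)\gamma)^jH\eta$. Each node $v$ gives two pairs $(v,\sigma)$, with $\sigma=\pm1$. At the root these are the two actions of a single state, with reward $1/2$. Elsewhere they are states at which both actions coincide.

- If $v$ is not a leaf, $(v,\sigma)$ picks a uniform block $b$ directly below $v$ and moves to $((b,w_b),\sigma\theta_b)$. At height $1<j<k$, its reward is $\frac12+\sigma c\gamma A_{j-1}$.
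- If $v$ is a leaf, the state carries a further sign $\iota$, which is uniform on entry. The process then stays at $(v,\sigma)$ and redraws $\iota$ at each step with mean $\sigma\theta_v$. The reward is $\frac12+\eta(\iota+\sigma c\gamma)$.

For small $\eta$, all rewards lie in $[0,1]$. Summing the rewards at a leaf gives the value $H/2+\sigma A_1y_v+\eta\iota$. Since $y_{(b,w_b)}=1$, induction gives
$$V^*(v,\sigma)=H/2+\sigma\gamma A_{j-1}(c+\theta_v)=H/2+\sigma A_jy_v$$
at height $1<j<k$. At the root, the optimal action is $\sigma=\theta_v$. The other action loses
$$2\gamma A_{k-1}=(2\gamma)^k\big(1-\tfrac1{2k}\big)^{k-1}H\eta\ge\tfrac12(2\gamma)^kH\eta.$$

The data come from $D+1$ further states, on which $\widetilde P$ is uniform. One is an absorbing state $o$ with reward $1/2$. The others are *probes*, one for each node $v$.

- The probe of a non-leaf $v$ picks a uniform child $(b,w)$ and moves to $((b,w),\sigma)$, where $\sigma$ has mean $\theta_b\chi(w_b,w)$.
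- The probe of a leaf $v$ moves to $(v,\sigma)$, where $\sigma$ has mean $1/p$.

**The kernels.** Let $\mathcal H_L$ consist of the functions with
$$f((b,w),\sigma)=f(o)+\sigma\langle\vartheta_b,a_w\rangle\qquad\text{for some }\vartheta_b\in\mathbb R^p.$$
These functions do not depend on $\iota$, and are arbitrary at the root and the probes. The space is finite-dimensional, so for large $\Lambda$ the class (3) contains all its members bounded by $2H$. Choosing $\vartheta_b=A_ja_{w_b}/p$ at height $j$ approximates $V^*$ to within $\eta$.

Let $f\in\mathcal H_L$. Since $\mathbb E_w[a_wa_w^\top]=I$, we have
$$Pf(v,\sigma)=f(o)+\sigma x_v,\qquad Pf(\text{probe of }v)=f(o)+x_v/p.$$
Here $x_v=M^{-1}\sum_b\theta_b\langle\vartheta_b,a_{w_b}\rangle$ for a non-leaf, and $x_v=\langle\vartheta_b,a_w\rangle$ for a leaf $(b,w)$.

Assign orthonormal vectors $e_o$ and $e_v$ to $o$ and the probes, and assign $e_o+\sigma p(e_v-e_o)$ to $(v,\sigma)$. Let $K$ be their inner product divided by $9p^2$. Then (2) and (4) hold with
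$$R=6pH\sqrt{D+1},\qquad d=5p^2(D+1),$$
and $N\le3D+1$.

Take $m=\lfloor M^{k-1/(2k)}\rfloor$ and $\lambda=m^{-2}$. Since $d^{1+1/k}=\Theta(M^{k-1/k})$, condition (7) holds for large $M$, and $\zeta\to0$.

**The data.** Condition on which probes are sampled and which children they pick. These choices are independent of the hidden variables. A sample picks a given block with probability at most $M^{-k}$. So some block is picked more than $t$ times with probability at most
$$D\,(mM^{-k})^{t+1}=O(1/M).$$
Suppose this does not happen.

Up to factors free of the hidden variables, the likelihood of the observed signs is
$$\prod_b\ \prod_{i\text{ picks }b}\Big(1+\frac{\sigma_i}{p}\langle\theta_ba_{w_b},a_{w_i}\rangle\Big),$$
where sample $i$ lands in $((b,w_i),\sigma_i)$. The factor for block $b$ is a polynomial of degree at most $t$ in $\theta_ba_{w_b}$. By $t$-wise independence, its average over $w_b$ is the same for both values of $\theta_b$.

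The index $w_b$ enters other factors only through the signs of the blocks directly below $b$. We may therefore average over the indices from the leaves upwards, and each factor in turn becomes free of the hidden variables. The data are thus conditionally independent of the sign at the root. Every learner chooses the wrong action there with probability at least $1/2-O(1/M)$. This holds on average over the hidden variables, and hence for some value of them. □

## 5. Conclusions and Outlook

When the transition operator maps $\mathcal H_L$ into $\mathcal H_K$, a policy can be learnt at the rate of regressing a single function, provided the sample size exceeds the effective dimension by any fixed positive power. With about $H^2d^2$ samples, the dependence on the horizon is optimal as well. Closer to $d$ samples, the approximation error is necessarily amplified, by a factor exponential in $k$.

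Two questions remain open. For $k\ge2$, the upper bound $(5H)^k$ and the lower bound $(2\gamma)^kH$ differ in their dependence on the horizon. We also do not know whether an efficient algorithm can attain (8).
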